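# The cost of exact skeptical inference in multi-label ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study set-valued prediction under the ranking loss when the uncertainty about $m$ labels is a credal set. Carranza Alarcón and Nguyen conjectured that their procedure finds the maximal rankings with fewer than $m!^{1.8}$ lower expectations. We prove that the number of lower expectations needed is $m!\cdot 2^{\Theta(m)}$, even for adaptive randomized procedures. We give an exact algorithm that uses $m!\,(2e+o(1))^m$ of them, the fewest possible for a non-adaptive procedure. For imprecise probabilistic trees, testing a single ranking for maximality cannot be done in time $2^{o(m\log m)}$ unless the Exponential Time Hypothesis fails. Finally, we extend the equality of maximality and E-admissibility from independent labels to models with bounds on the expected number of relevant labels, and we show that no other linear assessment preserves it.

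## 1. Introduction

In multi-label classification, each instance has a set of relevant labels, and a learner is often asked to order all $m$ labels by relevance. The usual score for such an order is the ranking loss, which counts the pairs in which an irrelevant label precedes a relevant one. Given one probability distribution, it is optimal to sort the labels by their marginal probabilities [2].

When only a convex set of distributions (a *credal set*) is available, a skeptical learner returns a set of rankings. The two standard rules for choosing it are maximality and E-admissibility [5]. General-purpose algorithms for maximality may evaluate a lower expectation for every pair of decisions [6], which here means about $m!^2$ evaluations. Destercke [3] gave a fast outer approximation based on marginal bounds. For the Hamming loss, Carranza Alarcón and Destercke [4] obtained an exact method with $3^m-1$ evaluations by grouping equivalent comparisons.

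The closest work is that of Carranza Alarcón and Nguyen [1]. They showed that the expected loss difference of two rankings is linear in the marginals. From this they derived a procedure that tests sets of pairwise disagreements, and they conjectured that it needs fewer than $m!^{1.8}$ evaluations. They also found that the two decision rules coincide for independent labels with interval marginals. We know of no later improvement of these results, and of no lower bound.

We strengthen their results in each of the three settings they consider.

- **General credal sets.** The optimal number of evaluations is $m!\cdot2^{\Theta(m)}$ (Theorem 1). The right exponent of $m!$ is therefore $1$, but an exponential overhead per ranking cannot be avoided. For non-adaptive procedures, such as that of [1], we identify the optimum exactly. It follows that the tests of [1] do not determine the maximal set when $m\ge4$.
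- **Imprecise probabilistic trees.** Under the Exponential Time Hypothesis (ETH), maximality of one ranking cannot be decided in time polynomial in the size of the tree. The E-admissible rankings can be listed with polynomial delay (Theorem 3).
- **Interval marginals.** The two rules still coincide when the expected number of relevant labels is bounded. For $m\geq5$, this is the only further linear assessment with that property (Theorems 4 and 5).

Section 2 fixes the setting and Section 3 presents the results. The proofs are in the appendix.

## 2. Preliminaries

### 2.1. Multi-label ranking

The labels are indexed by $[m]=\{1,\dots,m\}$. An outcome is a vector $y\in\mathcal Y=\{0,1\}^m$, where $y_i=1$ means that label $i$ is relevant. We identify a ranking with its *position vector* $\sigma$, so that $\sigma_i$ is the position of label $i$ and position $1$ is the top. (This is $\sigma^{-1}$ in [1].) The set of rankings is $\mathscr R_m\subset\mathbb Z^m$, and the ranking loss is
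$$\ell_R(\sigma,y)=\#\{(i,j): y_i=1,\ y_j=0,\ \sigma_j<\sigma_i\}.$$
We write $e_i$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm.

### 2.2. Skeptical inference with credal sets

A credal set $\mathcal P$ is a nonempty closed convex set of distributions on $\mathcal Y$. The lower expectation of $f:\mathcal Y\to\mathbb R$ is $\underline{\mathbb E}(f)=\min_{P\in\mathcal P}\mathbb E_P(f)$.

**Definition 1.** A ranking is *E-admissible* if it minimizes the expected loss for some $P\in\mathcal P$. These rankings form the set $\mathcal E(\mathcal P)$.

**Definition 2.** A ranking $\tau$ *dominates* $\sigma$ if $\underline{\mathbb E}\big(\ell_R(\sigma,\cdot)-\ell_R(\tau,\cdot)\big)>0$. The undominated rankings are called *maximal* and form the set $\mathcal M(\mathcal P)$.

Clearly $\mathcal E(\mathcal P)\subseteq\mathcal M(\mathcal P)$.

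As in [1, 4], we measure cost in *evaluations*. In one evaluation, a procedure chooses any function $f:\mathcal Y\to\mathbb R$ and receives the exact value $\underline{\mathbb E}(f)$. It has no other access to $\mathcal P$. A procedure is *non-adaptive* if it is deterministic and its list of functions depends only on $m$. A *randomized* procedure must be correct with probability at least $2/3$ on every credal set.

## 3. Skeptical inference for the ranking loss

Define the *marginal set* of $\mathcal P$ and its lower support function by
$$K=\{(P(Y_i=1))_{i\in[m]}:P\in\mathcal P\},\qquad h_K(c)=\min_{p\in K}\langle c,p\rangle .$$
Each value $h_K(c)$ costs one evaluation. Our starting point is the following known fact [1, 2].

**Lemma 1.** *A ranking $\tau$ dominates $\sigma$ if and only if $h_K(\sigma-\tau)>0$. A ranking $\sigma$ is E-admissible if and only if some $p\in K$ is nonincreasing along $\sigma$.*

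Both rules thus depend only on $K$. Neither changes when $K$ is replaced by $\varepsilon K+t\mathbf 1$ with $\varepsilon>0$.

### 3.1. General case

Let $\mathscr D_m=\{\sigma-\tau:\sigma,\tau\in\mathscr R_m\}$. Let $\rho_m$ be the number of rays $\{tc:t>0\}$ spanned by its nonzero elements. One evaluation per ray decides every dominance relation. Looking up all pairs of rankings afterwards would still take $m!^2$ steps, so we use the standard computation of sumsets by polynomial multiplication. Put $\kappa(x)=\sum_{i=1}^{m-1}x_i(2m-1)^{i-1}$.

> **Algorithm A (maximal rankings for a general credal set).**
> 1. Form $F(X)=\sum_{\tau\in\mathscr R_m}X^{\kappa(\tau)}$, and read $\mathscr D_m$ from the exponents of $F(X)F(X^{-1})$.
> 2. Evaluate $h_K$ once on each ray. Form $G(X)=\sum X^{\kappa(c)}$, summing over the $c\in\mathscr D_m$ with $h_K(c)>0$.
> 3. Return the rankings $\sigma$ for which $X^{\kappa(\sigma)}$ does not occur in $F(X)G(X)$.

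Our main result gives the cost of this algorithm and shows how little it can be improved.

**Theorem 1.**

1. *For every $m\ge2$, Algorithm A computes $\mathcal M(\mathcal P)$ with $\rho_m<m!^{1.8}$ evaluations and $(2m)^m m^{O(1)}$ further bit operations. Moreover,*
$$\rho_m=m!\,(2e+o(1))^m .$$
2. *Every non-adaptive procedure that computes $\mathcal M(\mathcal P)$ makes at least $\rho_m$ evaluations.*
3. *For all large $m$, every procedure that computes $\mathcal M(\mathcal P)$, even an adaptive and randomized one, makes at least $m!\,2^{\gamma m}$ evaluations in the worst case, where $\gamma=10^{-4}$.*
4. *For $m\ge3$, every such procedure for deciding whether one prescribed ranking is maximal makes at least $(m-2)!/3$ evaluations in the worst case.*

Parts 1 and 3 give the order $m!\cdot 2^{\Theta(m)}$. Part 4 says that, for a single ranking, comparison with all of its competitors is optimal up to a factor $O(m^2)$. We have not optimized $\gamma$, and we do not determine the best base of the exponential factor for adaptive procedures.

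Algorithm 1 of [1] tests the vectors $\sum_{(i,j)\in I}(e_i-e_j)$. Here $I$ ranges over the nonempty sets of at most $m-1$ ordered pairs, no two of them opposite. The number of tests is
$$A_m=\sum_{k=1}^{m-1}2^k\binom{\binom m2}{k}=m!\,(e^2+o(1))^m .$$
The proof of Theorem 1 shows that $\rho_m\le A_m$ for every $m$. Since $2e<e^2$, the saving is exponential. The longer list of tests also omits some necessary rays.

**Corollary 2.** *For $m\ge4$, there are two credal sets that give the same value to every test made by Algorithm 1 of [1], but have different maximal sets.*

Theorem 1 rests on four lemmas. The first adapts a familiar adversary argument from integer convex optimization, in which a solution can be hidden near any one of many boundary points (see [7]).

Let $B\subset\mathbb R^m$ be a full-dimensional ellipsoid. Call $c=\sigma-\tau\ne0$ *critical for $B$ at $\sigma$* if
$$h_B(c)=0\qquad\text{and}\qquad h_B(\sigma-\tau')\le0\ \text{ for all }\tau'\in\mathscr R_m .$$
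For $f:\mathcal Y\to\mathbb R$, write $\nabla f=(f(e_i)-f(0))_{i\in[m]}$.

**Lemma 2.** *Suppose that some vectors critical for $B$ span $N$ distinct rays.*

*(a) Every randomized procedure for $\mathcal M(\mathcal P)$ needs at least $N/3$ evaluations. If the vectors are all critical at the same $\sigma$, this also holds for deciding whether $\sigma\in\mathcal M(\mathcal P)$.*

*(b) For each of these rays, a non-adaptive procedure for $\mathcal M(\mathcal P)$ must evaluate some $f$ with $\nabla f$ on that ray.*

The second lemma counts differences of permutations. Small values are tabulated in [10], and Hall's theorem on differences modulo $m$ [11] gives $|\mathscr D_m|\ge m^{m-1}$. We obtain the correct exponential order from Pippenger's matching theorem.

**Lemma 3.** $(2m-1)^m e^{-o(m)}\le|\mathscr D_m|\le(2m-1)^{m-1}$.

The adaptive bound needs a single ellipsoid with many more critical rays than there are rankings. Say that $\beta\in\mathscr R_n$ *sorts* $y\in\mathbb R^n$ if $y_i<y_j$ implies $\beta_i<\beta_j$. By the rearrangement inequality, this holds exactly when $\beta$ is a point of $\mathscr R_n$ nearest to $y$. For $z\in\mathbb Z^n$ and an integer $R\ge0$, put
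$$W(z)=\{\alpha-\beta:\ \alpha,\beta\in\mathscr R_n,\ \beta\text{ sorts }\alpha+z\},\qquad W_R(z)=\{w\in W(z):\|w+z\|^2=R\}.$$

**Lemma 4.** *Let $m=n+2$. For all $z$ and $R$, there is an ellipsoid in $\mathbb R^m$ whose critical vectors span at least $|W_R(z)|$ rays. There is also an ellipsoid with $n!$ rays that are all critical at one ranking.*

**Lemma 5.** *For every $n\geq 2$, there is $z\in[1000n]^n$ with $|W(z)|\ge n!\,2^{1.5\gamma n-1}$.*

The gain in Lemma 5 comes from ties. For random $z$, the vector $\alpha+z$ has linearly many tied pairs, so exponentially many permutations sort it. The main work is to show that the resulting differences seldom coincide.

### 3.2. Inference in imprecise probabilistic trees

Theorem 1 treats the credal set as a black box. We now turn to the explicit model used in [1, 4].

An *imprecise probabilistic tree* assigns a rational interval $[l_\omega,u_\omega]\subseteq[0,1]$ to each binary word $\omega$ of length less than $m$. Write $P(\omega)$ for the probability that $Y$ begins with $\omega$. The credal set of the tree consists of the distributions with
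$$l_\omega P(\omega)\le P(\omega1)\le u_\omega P(\omega)\quad\text{for all }\omega. \tag{1}$$
One evaluation takes $O(2^m)$ arithmetic operations, by recursion from the leaves to the root. Algorithm A therefore finds the whole maximal set with $m!\cdot2^{O(m)}$ operations.

**Theorem 3.**

1. *Unless ETH fails, no algorithm decides in time $2^{o(m\log m)}$ whether a given ranking is maximal for a given tree. This holds even if all endpoints have $O(\log m)$ bits. In particular, no algorithm is polynomial in the size of the tree.*
2. *The E-admissible rankings of a tree can be recognized in time polynomial in its size, and listed with delay polynomial in its size.*

E-admissibility is described in [1] as the harder of the two rules to compute. For trees under the ranking loss, Theorem 3 shows the opposite, assuming ETH. Part 1 is a reduction from a problem of Lokshtanov, Marx and Saurabh [9]. Part 2 is included for the contrast. It combines Lemma 1 with the usual linear programming test for E-admissibility [12].

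### 3.3. Beyond label independence

For independent labels with interval marginals, $K$ is a box. We now add bounds on the expected number of relevant labels:
$$K=\Big\{p:\ l_i\le p_i\le u_i\ \text{ for all } i,\quad \underline s\le\sum_i p_i\le\overline s\Big\}\ne\emptyset, \tag{2}$$
where $l,u\in[0,1]^m$. We make no assumption on the dependence between labels. The choice $\underline s=0$, $\overline s=m$ gives the marginal set considered in [1]. The choice $\underline s=\overline s=1$ covers class ranking from probability intervals [13].

**Theorem 4.** *Let $\mathcal P$ have the marginal set (2). For a ranking $\sigma$ and $k\in[m]$, put*
$$L_k=\max\{l_i:\sigma_i\ge k\},\qquad U_k=\min\{u_i:\sigma_i\le k\}.$$
*The following are equivalent:*

1. *$\sigma$ is E-admissible;*
2. *$\sigma$ is maximal;*
3. *$L_k\le U_k$ for all $k$, $\ \sum_kL_k\le\overline s$, and $\sum_kU_k\ge\underline s$.*

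Condition 3 can be checked with $O(m)$ operations. The next example shows that the predictions are richer than under independence.

**Example 1.** Let $p_1,p_2\in[0,1]$, $p_3=0.4$ and $p_1+p_2+p_3\le1$. A ranking with label $3$ last has $\sum_kL_k=1.2$, so it is dominated. The other four rankings satisfy condition 3. Every pair of labels occurs in both orders among these four, so they are not the set of linear extensions of any partial order.

For boxes, the equality $\mathcal E=\mathcal M$ is Proposition 5 of [1]. The proof there uses Proposition 4 of [1], which describes $\mathcal E$ by one interval of positions per label. That description can include too many rankings, and our proof does not use it.

**Example 2.** Take the intervals $[0.6,0.7]$, $[0.3,0.4]$, $[0,1]$, $[0,1]$. The possible positions are $1$ to $3$ for label $1$, $2$ to $4$ for label $2$, and all positions for the other labels. The ranking $3\succ2\succ1\succ4$ respects these ranges, but it is dominated by $3\succ1\succ2\succ4$.

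Finally, Theorem 4 cannot be extended to any other linear assessment.

**Theorem 5.** *Let $m\ge5$ and $a\in\mathbb R^m$. The equality $\mathcal E(\mathcal P)=\mathcal M(\mathcal P)$ holds for every credal set whose marginal set has the form $\{p:l\le p\le u,\ \langle a,p\rangle\le b\}$ if and only if $a$ is a multiple of $\mathbf 1$ or of a coordinate vector.*

The same conclusion holds for a family of linear assessments with freely chosen bounds, because all but one of them can be made vacuous.

## Appendix A. Supplemental material

We use three published results.

- **Pippenger's theorem** ([8, Theorem 4.7.1], in its matching form). Consider $3$-uniform hypergraphs on $N$ vertices and a parameter $D\le N$ with $D\to\infty$. Suppose that all degrees are positive and $O(D)$, that all but $o(N)$ degrees are $(1+o(1))D$, and that any two vertices lie in $o(D)$ common edges. Then some matching covers all but $o(N)$ vertices.
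- **Stanley's formula** [14]. For a positive integer $t$, the polytope $t\cdot\operatorname{conv}\mathscr R_m$ contains $\sum_k f_kt^k$ integer points, where $f_k$ is the number of forests on $[m]$ with $k$ edges.
- **Permutation Clique** [9, Corollary 2.6 of the arXiv version]. Under ETH, no algorithm decides in time $2^{o(k\log k)}$ whether a graph on $[k]\times[k]$ has a clique $\{(i,\pi_i):i\in[k]\}$ with $\pi$ a permutation.

### Proof of Lemma 1

Suppose that the relevant labels occupy the positions $s_1<\dots<s_k$. The $j$th of them is preceded by $s_j-j$ irrelevant labels, so $\ell_R(\sigma,y)=\langle\sigma,y\rangle-\binom{k+1}2$. Hence
$$\mathbb E_P\big(\ell_R(\sigma,\cdot)-\ell_R(\tau,\cdot)\big)=\langle\sigma-\tau,p\rangle,$$
where $p$ is the marginal vector of $P$. This proves the first claim. The second follows from the rearrangement inequality. ∎

### Proof of Lemma 2

Choose $\varepsilon>0$ such that $\frac1{2m}\mathbf 1+\varepsilon B$ lies in the simplex with vertices $0,e_1,\dots,e_m$. For $x\in B$, let $P_x$ be the distribution on these vertices with mean $\frac1{2m}\mathbf 1+\varepsilon x$. Every nonempty closed convex $B'\subseteq B$ gives a credal set $\mathcal P(B')=\{P_x:x\in B'\}$, for which
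$$\underline{\mathbb E}(f)=f(0)+\tfrac1{2m}\langle\nabla f,\mathbf 1\rangle+\varepsilon\, h_{B'}(\nabla f). \tag{3}$$
Under this credal set, $\tau$ dominates $\sigma$ exactly when $h_{B'}(\sigma-\tau)>0$.

For $g\neq0$, the function $\langle g,\cdot\rangle$ has a unique minimizer $x(g)$ on $B$. Since $B$ is smooth, distinct rays have distinct minimizers.

Choose one critical vector $c$ on each of the $N$ rays, and set $B_c=\{x\in B:\langle c,x\rangle\ge\eta\}$ with $\eta>0$. As $\eta\to0$, the cap $B\setminus B_c$ shrinks to the point $x(c)$. We take $\eta$ so small that the sets $B_c$ are nonempty and the $N$ caps are pairwise disjoint.

If $c$ is critical at $\sigma$, then $\sigma$ is maximal for $\mathcal P(B)$ and dominated for $\mathcal P(B_c)$. By (3), these two credal sets give the same value to $f$ unless $\nabla f\ne0$ and $x(\nabla f)\in B\setminus B_c$. In that case we say that $f$ *hits* $c$. Each $f$ hits at most one of the chosen vectors.

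(a) Run the procedure on $\mathcal P(B)$ and on $\mathcal P(B_c)$ with the same random bits. With probability at least $1/3$ both runs are correct, and then their outputs differ. This can happen only if the run on $\mathcal P(B)$ hits $c$. Summing over $c$, the expected number of evaluations on $\mathcal P(B)$ is at least $N/3$.

(b) Suppose that no function in the finite list has $\nabla f$ on the ray of $c$. For small enough $\eta$, none of them hits $c$. The procedure then receives the same answers on two credal sets with different maximal sets. ∎

### Proof of Lemma 3

A vector in $\mathscr D_m$ has sum zero and integer entries in $[-(m-1),m-1]$. This gives the upper bound.

The reversal $\tau\mapsto(m+1)\mathbf 1-\tau$ permutes $\mathscr R_m$, so $|\mathscr D_m|$ is also the number of distinct sums $\sigma+\tau$. We count these sums.

Let $b$ be uniform in $\{2,\dots,2m\}^m$, and let $D=\lfloor\sqrt m\rfloor$. Define a hypergraph on three disjoint copies of $[m]$, whose edges are the triples $(i,s,t)$ with
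$$s+t=b_i,\qquad |s-t|\le D.$$
With probability $1-o(1)$, it has the following properties.

- Every vertex $i$ of the first copy has degree between $1$ and $D+1$. The degree is at least $D$ when $D+2\le b_i\le2m-D$. The expected number of other indices $i$ is $O(D)$, so there are $o(m)$ of them.
- The degree of a vertex $s$ of the second or third copy is binomial. Its mean lies in $[D/2,D+1]$, and is at least $D$ when $D<s\le m-D$. By the Chernoff bound and a union bound, all these degrees are within $D^{2/3}$ of their means.
- Two vertices $s,t$ of the second and third copies lie in at most $\#\{i:b_i=s+t\}$ common edges. Every other pair lies in at most one. Some value occurs $j$ or more times in $b$ with probability at most $2m/j!$, so all these counts are $O(\log m)$.

Fix $0<\delta<1$ and put $k=\lceil\delta m\rceil$. By Pippenger's theorem, for large $m$ at least half of the vectors $b$ admit a matching of $m-k$ edges. Set $\sigma_i=s$ and $\tau_i=t$ for each edge $(i,s,t)$ of the matching, and complete $\sigma$ and $\tau$ to permutations. Then $\sigma+\tau$ agrees with $b$ outside a set $I$ of $k$ indices.

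One set $I$ serves for a fraction at least $1/\big(2\binom mk\big)$ of all vectors $b$. So the restrictions of sums to $[m]\setminus I$ take at least $(2m-1)^{m-k}/\big(2\binom mk\big)$ values. Each restriction extends to at least $k!$ distinct sums, obtained by permuting the values of $\sigma$ on $I$. Using $k!\ge(k/e)^k$ and $\binom mk\le(em/k)^k$, we obtain
$$|\mathscr D_m|\ge\frac{k!\,(2m-1)^{m-k}}{2\binom mk}\ge\frac12(2m-1)^m\Big(\frac{k^2}{2e^2m^2}\Big)^k .$$
The logarithm of the last factor is $\big(\delta\log\frac{\delta^2}{2e^2}+o(1)\big)m$. Letting $\delta\to0$ proves the lower bound. ∎

### Proof of Lemma 4

Call the two additional labels $u=n+1$ and $v=n+2$. For $\alpha,\beta\in\mathscr R_n$, define rankings of $m$ labels by
$$\hat\alpha=(\alpha+\mathbf 1,\ m,\ 1),\qquad \check\beta=(\beta+2\cdot\mathbf 1,\ 1,\ 2).$$
Then $\hat\alpha-\check\beta=(\alpha-\beta-\mathbf 1,\ m-1,\ -1)$.

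Let $r=\sqrt{R+1}$, and define an invertible linear map $T$ of $\mathbb R^m$ by
$$Tc=\Big(\big(c_i-(z_i+1)c_v\big)_{i\le n},\ \ rm\big(c_u+(m-1)c_v\big),\ \ c_v\Big).$$
The ellipsoid $B=\{-re_v+T^{\top}x:\|x\|\le1\}$ satisfies $h_B(c)=-rc_v-\|Tc\|$. In particular,
$$h_B(\hat\alpha-\check\beta)=\sqrt{R+1}-\sqrt{\|\alpha+z-\beta\|^2+1}. \tag{4}$$

Suppose that $c=\hat\alpha-\tau$ has $h_B(c)>0$, where $\tau\in\mathscr R_m$. Then $c_v<0$, and
$$rm\,|c_u+(m-1)c_v|<r|c_v|\le r(m-1).$$
The integer $c_u+(m-1)c_v$ is therefore zero. Since $c_u\le m-1$, this forces $c_v=-1$ and $c_u=m-1$. Hence $\tau=\check\beta'$ for some $\beta'\in\mathscr R_n$, and (4) gives $\|\alpha+z-\beta'\|^2<R$.

Now let $w=\alpha-\beta\in W_R(z)$, where $\beta$ sorts $\alpha+z$. The squared distance from $\alpha+z$ to $\mathscr R_n$ is $R$, so no such $\tau$ exists. By (4), the vector $\hat\alpha-\check\beta=(w-\mathbf 1,m-1,-1)$ is critical at $\hat\alpha$. Its last coordinate is $-1$, so distinct $w$ give distinct rays.

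For the last claim, fix $\alpha$ and take $z=-\alpha$ and $R=\sum_{i\le n}i^2$. Every $\beta$ sorts $\alpha+z=0$ and has $\|\beta\|^2=R$. All $n!$ vectors $\hat\alpha-\check\beta$ are then critical at $\hat\alpha$. ∎

### Proof of Lemma 5

Fix $z$ and $\alpha\in\mathscr R_n$, and put $y=\alpha+z$. Call a set $C$ of $r\ge2$ labels a *crowd* if
$$\max_{i\in C}y_i-\min_{i\in C}y_i\le2(r-1).$$
The *successor* of a label $i$ is the label $k$ with $\alpha_k=\alpha_i+1$, if there is one. A crowd $C$ is *bad* in either of two cases:

- $|C|\ge3$;
- $C$ can be written as $\{i,j\}$ so that the successor of $i$ either equals $j$ or belongs to a crowd disjoint from $C$.

Put
$$b(\alpha,z)=\sum_{C\text{ bad}}\binom{|C|}2,$$
and let $t(\alpha,z)$ be the number of values that occur exactly twice in $y$. At least $2^{t(\alpha,z)}$ permutations sort $y$.

**Step 1: the number of representations of a difference.** Let $\beta$ sort $y$. We claim that at most $2^{b(\alpha,z)}$ pairs $(\alpha',\beta')\in\mathscr R_n^2$ satisfy
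$$\alpha'-\beta'=\alpha-\beta,\qquad \beta'\text{ sorts }\alpha'+z.$$

Take such a pair, and put
$$x=\alpha+z-\beta=\alpha'+z-\beta'\in\mathbb Z^n.$$
If $\beta_j=\beta_i+1$, then $y_j\ge y_i$, so $x_j\ge x_i-1$. The same argument applies to $\beta'$. Thus $x$ drops by at most one at each step along either order.

Cut the positions after every $s$ for which $\beta$ and $\beta'$ have the same set of labels in their first $s$ positions. This divides the labels into *blocks*. Each block occupies the same interval of positions in both orders. We show that every block $C$ of size $r\ge2$ is a bad crowd.

Suppose that the values of $x$ on $C$ omit an integer between their minimum and maximum. Neither order can step from a value above this integer to a value below it. Both orders therefore list the lower part of $C$ first, which gives a cut inside $C$, a contradiction. So the values of $x$ on $C$ differ by at most $r-1$. The same is true of $\beta$. Since $y=x+\beta$, the block $C$ is a crowd, and it is bad if $r\ge3$.

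If $r=2$, write $C=\{i,j\}$ with $\beta'_i=\beta_i+1$. Then $\alpha'_i=\alpha_i+1$, so $i$ has a successor $k$, and $\alpha'_k\ne\alpha_k$. Hence $\beta'_k\neq\beta_k$, and $k$ lies in a block of size at least two. That block is either $C$, in which case $k=j$, or a crowd disjoint from $C$. So $C$ is bad.

Now record one linear order on each bad crowd: the order of $\beta'$ if the crowd is a block, and the order of $\beta$ otherwise. The two orders differ on every block of size at least two. The record therefore determines these blocks, then $\beta'$, and then $\alpha'$. Since $r!\le2^{\binom r2}$, there are at most $2^{b(\alpha,z)}$ records. This proves the claim.

Count each pair $(\alpha,\beta)$, with $\beta$ sorting $\alpha+z$, with weight equal to the reciprocal of the number of such pairs having the same difference. The total weight is $|W(z)|$, so
$$|W(z)|\ge\sum_{\alpha\in\mathscr R_n}2^{\,t(\alpha,z)-b(\alpha,z)}. \tag{5}$$

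**Step 2: a random choice of $z$.** Let $z$ be uniform in $[L]^n$ with $L=1000n$, and fix $\alpha$. The coordinates $y_i$ are independent, and each takes any given value with probability at most $1/L$.

Two given coordinates are equal with probability at least $(L-n)/L^2$. Given their common value, no other coordinate takes it with probability at least $1-n/L$. Therefore
$$\mathbb E\,t\ge\binom n2\frac{L-n}{L^2}\Big(1-\frac nL\Big)\ge4.99\cdot10^{-4}\,(n-1).$$

A given set of $r$ labels is a crowd with probability at most $r\big((2r-1)/L\big)^{r-1}$, as one sees by choosing a label where $y$ is smallest. Put $q=0.009$, so that $q>3en/L$. The expected number of crowds of size $r$ that contain a given label is at most
$$\binom{n-1}{r-1}\,r\Big(\frac{2r-1}L\Big)^{r-1}\le r\Big(\frac{en}{L}\cdot\frac{2r-1}{r-1}\Big)^{r-1}\le rq^{r-1}.$$
The expected total number of crowds of size $r$ is thus at most $nq^{r-1}$.

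It remains to count bad pairs. A given pair $\{i,j\}$ is a crowd with probability at most $5/L$. For at most $n$ ordered pairs $(i,j)$, the label $j$ is the successor of $i$. For any other ordered pair, consider the event that the successor of $i$ lies in a crowd avoiding $i$ and $j$. This event is independent of $(z_i,z_j)$ and has probability at most $\sum_{r\ge2}rq^{r-1}$. Altogether,
$$\begin{aligned}
\mathbb E\,b&\le n\sum_{r\ge3}\binom r2q^{r-1}+\frac{5n}L+\frac{5n^2}L\sum_{r\ge2}rq^{r-1}\\
&=nq\big((1-q)^{-3}-1\big)+0.005+0.005\,n\big((1-q)^{-2}-1\big)\\
&\le(2.48+0.92)\cdot10^{-4}\,n+0.005 .
\end{aligned}$$

Hence $\mathbb E(t-b)\ge1.5\gamma n-1$ for every $\alpha$. By (5) and Jensen's inequality, $\mathbb E|W(z)|\ge n!\,2^{1.5\gamma n-1}$. Some $z$ attains at least this value. ∎

### Proof of Theorem 1

*Part 1.* The map $\kappa$ is additive. By uniqueness of balanced expansions in base $2m-1$, it is injective on $\mathscr D_m$ and can be inverted in polynomial time. So step 1 recovers $\mathscr D_m$. Rays are identified by dividing each vector by the greatest common divisor of its entries.

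For $c\in\mathscr D_m$, the equality $\kappa(\sigma)=\kappa(\tau)+\kappa(c)$ holds exactly when $c=\sigma-\tau$. All coefficients of $F$ and $G$ are nonnegative. By Lemma 1, $X^{\kappa(\sigma)}$ therefore occurs in $FG$ exactly when $\sigma$ is dominated.

The exponents have absolute value $O((2m-1)^{m-1})$, and the coefficients are at most $m!$. Fast polynomial multiplication gives the stated running time.

Each ray contains at most $m-1$ elements of $\mathscr D_m$, so
$$\frac{|\mathscr D_m|-1}{m-1}\le\rho_m\le|\mathscr D_m|-1.$$
Lemma 3 and Stirling's formula give $\rho_m=m!\,(2e+o(1))^m$.

It remains to check that $\rho_m<m!^{1.8}$. Every sum of two rankings is an integer point of $2\operatorname{conv}\mathscr R_m$. By Stanley's formula, $\rho_m\le\sum_{k=1}^{m-1}f_k2^k\le A_m$. This settles $m\le7$:

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $A_m$ | 2 | 18 | 232 | 4520 | 122026 | 4231346 |
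| $m!^{1.8}$ exceeds | 3 | 25 | 300 | 5500 | 139000 | 4600000 |

For $m\ge8$, we use $\rho_m<(2m-1)^{m-1}$. At $m=8$ we have $15^7<1.8\cdot10^8<8!^{1.8}$. Passing from $m$ to $m+1$ multiplies $(2m-1)^{m-1}$ by at most $e(2m+1)$. This is less than $(m+1)^{1.8}$, because $2e<9^{0.8}$.

*Part 2.* Let $c\in\mathscr D_m$ be nonzero, and let $B$ be the ball with center $c$ and radius $\|c\|$. Then $h_B(g)=\langle g,c\rangle-\|g\|\|c\|\le0$ for all $g$, with equality at $g=c$. So $c$ is critical for $B$. By Lemma 2(b), a non-adaptive procedure needs a separate evaluation for each of the $\rho_m$ rays.

*Part 3.* Take $n=m-2$ and the vector $z$ of Lemma 5. For $w\in W(z)$, the integer $\|w+z\|^2$ lies in $[0,n(1001n)^2]$. Hence some $R$ satisfies
$$|W_R(z)|\ge\frac{n!\,2^{1.5\gamma n-1}}{n(1001n)^2+1}.$$
For large $m$, this is at least $3\,m!\,2^{\gamma m}$. Lemmas 4 and 2(a) give the bound.

*Part 4.* Apply Lemma 2(a) to the second ellipsoid of Lemma 4. Relabeling turns $\hat\alpha$ into any prescribed ranking. ∎

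### Proof of Corollary 2

Let $\tau$ be the identity. Obtain $\sigma$ from it by exchanging the entries $1$ and $m$, and also the entries $2$ and $3$. Then
$$c=\sigma-\tau=(m-1)(e_1-e_m)+e_2-e_3.$$
The entries of $c$ have greatest common divisor $1$, and $\|c\|_1=2m$. So every integer vector on the ray of $c$ has $\ell_1$-norm at least $2m$.

Each test in [1] is a function $f(y)=\langle g,y\rangle$, where $g=\nabla f$ is an integer vector with $\|g\|_1\le2(m-1)$. No test therefore lies on the ray of $c$. The proof of Lemma 2(b), applied to the ball used in part 2 above, gives the two credal sets. ∎

### Proof of Theorem 3

*Part 1.* Take a graph on $[k]\times[k]$ with $k\ge2$. A *conflict* is a tuple $\chi=(i,a,j,b)$ with $i<j$ such that $(i,a)$ and $(j,b)$ are not adjacent. There are fewer than $k^4$ conflicts. A permutation $\pi$ gives a clique exactly when
$$(\pi_i-a)^2+(\pi_j-b)^2>0\quad\text{for every conflict }(i,a,j,b). \tag{6}$$
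For a conflict $\chi$, put $V_{\chi,i}=\{a\}$, $V_{\chi,j}=\{b\}$, and $V_{\chi,r}=[k]$ for every other $r\in[k]$.

**The tree.** Let $d=\lceil\log_2k\rceil$. From the root downwards, the labels are:

- a group $S_1$ of $4d$ labels, with interval $[0,1]$ at every node;
- a group $S_2$ of $d$ labels, with precise probability $1/2$ at every node;
- a group $S_3$ of $d$ labels, with interval $[0,1]$ at every node;
- two *switch* labels $s'$ and $s$;
- $k$ *main* labels, named $1,\dots,k$.

Thus $m=k+6d+2$. Through a fixed surjection, the values of $S_1$ select either a conflict $\chi$ or an extra symbol $*$. The values of $S_2$ encode a number $r\in[2^d]$. If a conflict $\chi$ is selected and $r\le k$, the values of $S_3$ select an element $v\in V_{\chi,r}$, again through a surjection.

Given the values of these three groups, the remaining labels are independent and have precise probabilities. The baseline probability is $1/3$ for the switch labels and $1/6$ for the main labels. With $\varepsilon=1/(20k^2m)$, we modify the baseline as follows.

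- If $*$ is selected, add $\varepsilon$ to the probability of $s$.
- If a conflict is selected and $r\le k$, add $\varepsilon(r-v)^2$ to the probability of $s$, and add $2\varepsilon v$ to that of the main label $r$.
- Otherwise, change nothing.

Each modification has $\ell_1$-norm at most $2\varepsilon k^2$. For $c\in\mathscr D_m$, the modifications therefore change $\langle c,p\rangle$ by at most $2\varepsilon k^2m=1/10$.

Let $\sigma$ list $S_1\cup S_3$ first, then $S_2$, then $s',s$, and then $1,\dots,k$. We claim that $\sigma$ is dominated exactly when some permutation satisfies (6). Let $\tau$ be any ranking, and put $c=\sigma-\tau$.

**Rankings that disturb the groups.** Call $\tau$ *regular* if it fixes the position of every label of $S_1\cup S_3$, and permutes $S_2$, the switch labels and the main labels each among themselves.

Let $K_0$ be the box with range $[0,1]$ on $S_1\cup S_3$ and with the constant values $1/2$, $1/3$ and $1/6$ on the other three groups. Choose $p^*\in K_0$ whose coordinates on $S_1\cup S_3$ exceed $1/2$ and decrease strictly along $\sigma$. The rankings along which $p^*$ is nonincreasing are exactly the regular ones.

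If $\tau$ is not regular, the rearrangement inequality gives $\langle c,p^*\rangle<0$. Some vertex $p^0$ of $K_0$ then has $\langle c,p^0\rangle<0$. The coordinates of $p^0$ are multiples of $1/6$, so $\langle c,p^0\rangle\le-1/6$. The tree contains a distribution under which $S_1\cup S_3$ takes the values of $p^0$ with probability one. Hence $h_K(c)\le-1/6+1/10<0$, and $\tau$ does not dominate $\sigma$.

**Regular rankings.** A regular $\tau$ has $c_s\in\{0,1\}$, and $c_r=r-\pi_r$ on the main labels for some $\pi\in\mathscr R_k$. Every pair $(c_s,\pi)$ occurs.

The vector $c$ vanishes on $S_1\cup S_3$ and sums to zero on each of the other groups. So only the modifications contribute to $\langle c,p\rangle$. To minimize their expected contribution, we minimize over the values of $S_3$, average over those of $S_2$, and minimize over those of $S_1$:
$$h_K(c)=\varepsilon\min\Big\{c_s,\ \min_\chi\,2^{-d}\sum_{r=1}^k\ \min_{v\in V_{\chi,r}}\big((r-v)^2c_s+2vc_r\big)\Big\}.$$
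This is not positive if $c_s=0$. If $c_s=1$, then
$$(r-v)^2+2v(r-\pi_r)=(v-\pi_r)^2+r^2-\pi_r^2 .$$
Since $\sum_r(r^2-\pi_r^2)=0$, the sum over $r$ for the conflict $(i,a,j,b)$ equals $(a-\pi_i)^2+(b-\pi_j)^2$. Thus $h_K(c)>0$ exactly when $c_s=1$ and $\pi$ satisfies (6). This proves the claim.

The tree can be written down in time $2^{O(k)}$, its endpoints have $O(\log m)$ bits, and $m=k+O(\log k)$. A maximality test running in time $2^{o(m\log m)}$ would therefore solve Permutation Clique in time $2^{o(k\log k)}$.

*Part 2.* By Lemma 1, a sequence $(i_1,\dots,i_j)$ of distinct labels begins some E-admissible ranking exactly when some $p\in K$ satisfies
$$p_{i_1}\ge\dots\ge p_{i_j},\qquad p_{i_j}\ge p_i\ \text{ for all }i\notin\{i_1,\dots,i_j\}.$$
By (1), this is a linear feasibility problem in the $2^m$ variables $P(y)$. Its size is polynomial in that of the tree. The case $j=m$ recognizes E-admissible rankings.

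To list them, run a depth-first search that enters only feasible sequences. Every such sequence leads to an output, so the search solves $O(m^2)$ linear programs between consecutive outputs. ∎

### Proof of Theorem 4

Relabel so that $\sigma_i=i$. Then $L_k=\max_{j\ge k}l_j$ and $U_k=\min_{i\le k}u_i$. Condition 1 implies condition 2 for every credal set.

*Condition 3 implies condition 1.* The vectors $L$ and $U$ are nonincreasing and satisfy $l\le L\le U\le u$. The interval $[\sum_kL_k,\sum_kU_k]$ meets $[\underline s,\overline s]$. Some point of the segment from $L$ to $U$ therefore lies in $K$. This point is nonincreasing, so $\sigma$ is E-admissible by Lemma 1.

*Condition 2 implies condition 3.* For each way in which condition 3 can fail, we give a ranking $\tau$ that dominates $\sigma$.

Suppose that $L_k>U_k$ for some $k$. Since $K$ is nonempty, there are $i<j$ with $l_j>u_i$. Let $\tau$ exchange the labels $i$ and $j$. For every $p\in K$,
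$$\langle\sigma-\tau,p\rangle=(j-i)(p_j-p_i)\ge l_j-u_i>0.$$

Suppose that $\sum_kL_k>\overline s$. Split $[m]$ into the maximal intervals on which $L$ is constant. On such an interval $\{i,\dots,j\}$ the constant is $l_j$, because either $j=m$ or $L_{j+1}<L_j$. In every interval, let $\tau$ move label $j$ to position $i$ and move the other labels down by one. For $p\in K$, this interval contributes
$$\sum_{k=i}^j(p_j-p_k)\ge\sum_{k=i}^j(L_k-p_k)$$
to $\langle\sigma-\tau,p\rangle$. Adding over the intervals gives $\langle\sigma-\tau,p\rangle\ge\sum_kL_k-\overline s>0$.

Suppose that $\sum_kU_k<\underline s$. On a maximal interval $\{i,\dots,j\}$ where $U$ is constant, the constant is $u_i$. In every such interval, let $\tau$ move label $i$ to position $j$ and move the other labels up by one. The interval contributes
$$\sum_{k=i}^j(p_k-p_i)\ge\sum_{k=i}^j(p_k-U_k).$$
Hence $\langle\sigma-\tau,p\rangle\ge\underline s-\sum_kU_k>0$ for all $p\in K$. ∎

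### Proof of Theorem 5

If $a$ is a multiple of $\mathbf 1$ or of a coordinate vector, the marginal set has the form (2), and Theorem 4 applies.

Now suppose that $a$ is not constant and has at least two nonzero entries. We may scale $a$ by a positive number and permute its entries. We may also replace $a$ by $-a$, because the map $p\mapsto\mathbf 1-p$, together with the reversal of all rankings, preserves both decision rules.

Scale so that $\max_i|a_i|=1$. Using these symmetries, we can reach one of three cases.

- **(i)** Some entry has absolute value strictly between $0$ and $1$. Arrange that $a_2=-1$ and $0<|a_3|<1$, and put $I=\{2,3,4\}$.
- **(ii)** All entries lie in $\{-1,0,1\}$, and one of them is zero. Arrange that $(a_2,a_3,a_4)$ is $(-1,1,0)$ or $(-1,0,-1)$, and put $I=\{2,3,4\}$.
- **(iii)** All entries are $\pm1$. Both signs occur, and one occurs at least three times because $m\ge5$. Arrange that $(a_2,a_3,a_4,a_5)=(-1,1,-1,-1)$, and put $I=\{2,3,4,5\}$.

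Let $\sigma$ be the identity, and let
$$H=\{p\in\mathbb R^m:\ p_i=0\text{ for }i\notin I,\quad\langle a,p\rangle\le-1\}.$$

*No point of $H$ is nonincreasing.* In cases (i) and (ii), such a point would have $p_1=p_5=0$, and hence $p=0\notin H$. In case (iii), it would have $0\ge p_2\ge\dots\ge p_5$, and hence $\langle a,p\rangle=-p_2+(p_3-p_4)-p_5\ge0$.

*For every ranking $\tau$, some $p^\tau\in H$ has $\langle\sigma-\tau,p^\tau\rangle\le0$.* Otherwise the linear function $\langle\sigma-\tau,\cdot\rangle$ is positive on $H$, which is a half-space of $\mathbb R^I$. Its restriction to $\mathbb R^I$ must then be $-\mu\langle a,\cdot\rangle$ for some $\mu>0$. This means that
$$\tau_i=i+\mu a_i\qquad(i\in I).$$
Since $\tau_2=2-\mu$ is a positive integer, $\mu=1$. In case (i), $\tau_3$ is then not an integer. In case (ii), $\tau_3=\tau_4$. In case (iii), $\tau_3=\tau_5$. Each of these is impossible.

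Choose $M>0$ such that all the points $p^\tau$ lie in $[-M,M]^m$. Let $K$ be the image of $H\cap[-M,M]^m$ under the map $p\mapsto\frac12\mathbf 1+\frac1{2M}p$. It is a nonempty subset of $[0,1]^m$ of the form $\{p:l\le p\le u,\ \langle a,p\rangle\le b\}$.

The set $\mathcal P$ of all distributions with marginal vector in $K$ is a credal set whose marginal set is $K$. By Lemma 1 and the two properties above, $\sigma$ is maximal for $\mathcal P$ but not E-admissible. ∎
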